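# The Asymptotic Fleet Size Needed by Instantaneous Taxi Assignment Is Uncomputable on Directed Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many taxis are needed to stabilize instantaneous assignment with reassignment (IA-RA), which recomputes a minimum-distance matching of free taxis to waiting requests at every step. The map is a directed graph, and i.i.d. requests arrive at Poisson rate $\lambda$. Earlier work proposed a necessary fleet size $D_{\min}\lambda$, based on optimal transport, and a sufficient fleet size $D_{\max}\lambda$, based on random assignment. We show that no algorithm can find the true constant. From any counter machine we construct a map and a trip distribution, with $D_{\max}/D_{\min}$ as large as desired, such that for all sufficiently large $\lambda$: 1) if the machine does not halt, IA-RA is stable with every fleet of at least $(1+\epsilon)D_{\min}\lambda$ taxis; 2) if it halts, the expected backlog grows linearly with every fleet of at most $1.04D_{\max}\lambda$ taxis. The number of taxis needed per unit of demand as $\lambda\to\infty$ is therefore uncomputable. On maps of diameter at most $\Delta$, the best approximation factor of any algorithm is $\Theta(\Delta)$, which a trivial bound already attains. The constructed maps have one-way streets and are not planar.

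## I. Introduction

A robotaxi operator must choose a dispatcher and a fleet size, and the second choice depends on the first. A standard dispatcher is instantaneous assignment with reassignment (IA-RA), which repeatedly matches free taxis to waiting requests at minimum total distance. It is the base policy of the multiagent rollout planner of Garces, Bhattacharya, Bertsekas and Gil [1]. The justification for that planner requires the base policy to keep the backlog bounded.

When the policy can be chosen freely, fleet sizing is well understood. In Euclidean workspaces, the number of taxis needed per unit of demand is the mean trip length plus a Wasserstein distance [2], [3]. For IA-RA, [1] gives a necessary constant $D_{\min}$ of this form and a sufficient constant $D_{\max}$, and later work on adversarial fleets builds on both [4]. In the San Francisco study of [1], the two conditions give 17 and 30 taxis, and IA-RA appears to stabilize near the lower value. On the other hand, myopic matching can degrade the spatial distribution of a fleet [5]. This leaves open the true constant for IA-RA at large demand.

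In this paper, we prove that on directed maps this constant cannot be computed. It is undecidable whether it is within a factor $1+\epsilon$ of $D_{\min}$ or larger than $D_{\max}$, even when these values differ by a factor proportional to the diameter. In the worst case, no computable fleet-sizing constant improves on the trivial one, twice the diameter, by more than an absolute factor. The result also limits the sufficient condition of [1]. That condition is derived for a distance-budget criterion, assuming that enough taxis are always available, and it does not guarantee a bounded backlog on every map.

The proof shows that the fleet itself can compute. When a taxi two blocks from a request takes the place of a taxi one block away, the pickup happens one step later. This shift subtracts from one flow of taxis and adds to another, and the limited number of requests clips the result. We build arbitrary recurrent circuits from this effect, using an arbitrarily small share of the demand. The output of the circuit decides whether one district keeps its taxis or repeatedly expels them along a long street.

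Stability is known to be undecidable for constrained random walks [6], deterministic priority queueing networks [7], saturated linear systems [8], and, in the sense of stationarity, signed ReLU Hawkes processes [9]. Those reductions program the transition rules, priorities or weights. Here the dispatcher is fixed, and only the map and the trip distribution can be chosen. Noise is a further obstacle, since it tends to make long-run behavior computable [10]; see [11] for zero-noise limits of cellular automata. Poisson fluctuations can corrupt our computation after order $\log\lambda$ steps, so we use the same fluctuations to restart it before that happens. We borrow the piecewise-linear simulation of machines from [12], [13]. The restart timer is a discrete version of a noise-driven heteroclinic cycle [14].

## II. Problem formulation

In this section, we specify the model of [1] for Poisson demand and define the fleet-sizing problem.

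### A. Environment and requests

The map is a strongly connected directed graph $G$ with distance $d$ and diameter $\Delta$. Each edge takes one time step. At each step, an independent Poisson($\lambda$) number of requests arrives. Their pickup and dropoff pairs $(\rho,\delta)$, with $\rho\ne\delta$, are i.i.d. with a rational distribution $p$. We call $(G,p)$ an *instance*. Requests wait until they are picked up, and $\bar{\mathbf r}_t$ is the set of outstanding requests.

### B. The assignment policy

There are $m$ taxis. A loaded taxi follows a shortest path to its dropoff and then becomes free. Boarding takes no time, as in the distance accounting of [1].

At each step, after arrivals and dropoffs, IA-RA takes a maximum-cardinality matching of free taxis to outstanding requests that minimizes the total distance to the pickups. A matched taxi at its pickup starts the trip. Every other matched taxi moves one edge toward its pickup, and unmatched taxis stay. Ties may be broken by any rule that uses neither the future nor the dropoffs of waiting requests. All results hold for every such rule.

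### C. Stability of a policy

A policy is *stable* if $\sup_t\mathbb E|\bar{\mathbf r}_t|<\infty$ from every initial state. It *diverges* if $\liminf_t\mathbb E|\bar{\mathbf r}_t|/t>0$ from every initial state.

### D. Fleet sizing at large scale

Let $\mathit{WD}(p_\delta,p_\rho)$ be the optimal cost, under $d$, of transporting the dropoff marginal to the pickup marginal. Let $\delta'\sim p_\delta$ be independent of $\rho$. Define
$$D_{\min}=\mathbb E\,d(\rho,\delta)+\mathit{WD}(p_\delta,p_\rho),\qquad D_{\max}=\mathbb E\,d(\rho,\delta)+\mathbb E\,d(\delta',\rho).$$
These are the constants of [1], with street distance in place of Euclidean distance and with initial taxi locations drawn from $p_\delta$.

The *fleet constant* $D_{\rm IA}(G,p)$ is the infimum of all $D$ such that, for all sufficiently large $\lambda$, IA-RA is stable for every $m\ge D\lambda$.

## III. Construction of a map that computes

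The input is a two-counter machine $\mathcal M$ started with empty counters, an odd integer $R\ge10^4$, and a rational $\epsilon\in(0,1/4)$. Let $\varphi^*=1$ if $\mathcal M$ halts and $\varphi^*=0$ otherwise. No algorithm computes $\varphi^*$ [15]. We convert $\mathcal M$ into a circuit, the circuit into a network of cells, and the network into an instance.

### A. A circuit that restarts itself

Let $\sigma$ and $\operatorname{sat}$ denote coordinatewise clipping to $[0,1]$ and $[-1,1]$. A *circuit* is a composition of layers $\mathbf a\mapsto\sigma(W\mathbf a+\theta)$ with rational coefficients.

Encode the state of $\mathcal M$ by indicator bits and a counter value $k$ by $a=1-2^{-k}$. Increment, decrement and the nonzero test are $(1+a)/2$, $\sigma(2a-1)$ and $\sigma(2a)$. The product of $a$ with a bit $j$ is $\sigma(a+j-1)$. Thus one step of $\mathcal M$ is a circuit $\Phi_0$. We take the halting state to be absorbing and distinct from the start state. We complement the start bit, so that the initial configuration is $0$.

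A continuous reset signal may be released only partly at some iteration. To tolerate this, we use a two-phase register, as in digital hardware. Let $\operatorname{move}(\mathbf a,\mathbf a^*,j)$ move each coordinate of $\mathbf a$ toward $\mathbf a^*$ by $j$, stopping if it arrives. This is a circuit. Define $\Phi$ by the simultaneous updates
$$\begin{aligned}
\psi&\leftarrow\operatorname{sat}(\psi_1-\psi_2,\ \psi_1+\psi_2),\\
\mathbf a'&\leftarrow\operatorname{move}(\mathbf a',\Phi_0(\mathbf a),\sigma(-\psi_1)),\\
\mathbf a&\leftarrow\operatorname{move}(\mathbf a,\mathbf a',\sigma(\psi_1)),
\end{aligned}$$
where $\psi_i\in[-1,1]$ is stored as $(1-\psi_i)/2$. The *output* of $\Phi$ is the halting bit of $\mathbf a$. It has the following property.

**(P)** There is $T_{\mathcal M}<\infty$ such that, for every $\vartheta\in[0,1]$, the $\Phi$-orbit of $\sigma(\Phi(0)-\vartheta\mathbf 1)$ has output $\varphi^*$ from iteration $T_{\mathcal M}$ on.

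Indeed, this starting point has $\mathbf a=\mathbf a'=0$, $\psi_2=1$ and $\psi_1\in[0,1]$. Each iteration advances $\psi$ by arc length one around the boundary of the square. While $\psi_1<0$, the register $\mathbf a$ is frozen and $\Phi_0(\mathbf a)$ is copied to $\mathbf a'$. While $\psi_1>0$, the register $\mathbf a'$ is frozen and is copied to $\mathbf a$. Each full half-turn contains an iteration with $|\psi_1|=1$, which completes the copy.

Let $L\ge2$ be an integer Lipschitz constant of $\Phi$ in the maximum norm. Put $\gamma=2L^{12}$ and
$$\Omega=\begin{pmatrix}\gamma&1-\gamma\\ \gamma-1&\gamma\end{pmatrix}.$$
The full circuit $F$ updates a *timer* $\omega\in[-1,1]^2$, two copies $\mathbf s^\pm$ of the state of $\Phi$, and a *flag* $\varphi$:
$$\begin{aligned}
\omega&\leftarrow\operatorname{sat}(\Omega\omega),\\
\mathbf s^\pm&\leftarrow\sigma\big(\Phi(\mathbf s^\pm)-\sigma(\tfrac12\mp\omega_2)\mathbf 1\big),\\
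\varphi&\leftarrow\sigma\big(\operatorname{output}(\mathbf s^+)+\operatorname{output}(\mathbf s^-)\big).
\end{aligned}\tag{1}$$
We store $\omega_i$ as $(1+\omega_i)/2$ and end $F$ with an identity layer.

### B. A network of cells

Write $\nabla u(t)=u(t-1)-u(t)$. A *cell* $i$ has a capacity $c_i>0$, a bias $\theta_i$, and the ideal dynamics
$$u_i(t)=\Big[\theta_i+\sum_j\sum_{k\in\{5,6\}}w_{ijk}\nabla u_j(t-k)\Big]_0^{c_i},\tag{2}$$
where the brackets denote clipping. We require $w_{ijk}\ge0$ and $\sum_{i,k}w_{ijk}\le3/4$ for each $j$. We implement $F$ with four components.

*Clock.* Cell $0$ has capacity $2$, bias $1$, and input $0.5005\,\nabla u_0(t-5)$. It is *locked* when it alternates between $0$ and $2$.

*Buffers.* A buffer of cell $j$ with weight $w$ has input $w\nabla u_j(t-5)$, bias $wc_j$ and capacity $2wc_j$, so it is never clipped. Attach a chain of buffers to the clock, the first with weight $1/5$ and the others with weight $3/4$. When the clock is locked, the last cell $*$ alternates between $0$ and $c_*$, and $c_*$ grows geometrically with the length of the chain. Call $t$ *active* if $\nabla u_*(t-5)=c_*$.

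*Gates.* A gate is a cell with the additional input $(\Gamma/c_*)\nabla u_*(t-5)-\Gamma$, where $\Gamma$ bounds the absolute value of the rest of its argument. This input vanishes at active times and forces the value $0$ at inactive times. We make the chain long enough that these weights sum to at most $3/4$.

*Amplifiers.* Follow a gate $u$ of capacity $c$ by a buffer $u'$ of weight $3/4$. Follow that by a gate with input $\frac34\nabla u'(t-6)$ and with bias and capacity $\frac98c$. At an active time this input is
$$\tfrac9{16}\big(u(t-13)-2u(t-12)+u(t-11)\big)=-\tfrac98u(t-12).$$
So $2k_0$ such stages end in a gate $\hat u(t)=(9/8)^{2k_0}u(t-24k_0)$. At active times, $\nabla\hat u(t-5)=\hat u(t-6)$ and $\nabla\hat u(t-6)=-\hat u(t-6)$, which provides both signs.

Represent every coordinate of every layer of $F$ by a gate of capacity one. Connect each layer to the next through amplifiers, and the last layer to the first. For large $k_0$, this realizes all coefficients of $F$ within the weight constraint. The *flag cell*, which holds $\varphi$ in the last layer, has no amplifier and feeds no cell. With a locked clock, the last layer satisfies
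$$\mathbf u(t)=F(\mathbf u(t-P))\quad\text{at active times},\tag{3}$$
where $P$ is $24k_0+6$ times the number of layers. Each active residue modulo $P$ carries a separate orbit, which we call a *thread*.

### C. The map and the demand

Set $J=4000R$ and $\beta=\epsilon R^{-K_0}$, where $K_0$ is a sufficiently large absolute integer.

The pickup nodes are $f$, $b$, and three *auxiliary* nodes $v_i,g_i^+,g_i^-$ for each cell $i$. Node $v$ receives requests at rate $nr_v$, where $n$ is a scale parameter. Set $r_f=1$, $r_b=1/12$ and $r_{v_i}=\nu c_i$. Choose $r_{g_i^\pm}$ as positive rational multiples of $\nu$ such that
$$\tfrac12r_{g_i^+}-r_{g_i^-}+\nu\sum_{j,k}w_{ijk}c_j=\nu\theta_i.\tag{4}$$
Take the rational $\nu>0$ so small that the auxiliary rates sum to $\mu\le\beta/J$. Put $\alpha=\nu/2$. Then $\lambda=(13/12+\mu)n$.

A trip is a pair $(\tau,x)$, where $\tau$ is its length and $x$ is the *type* of its dropoff node. The trip distributions are as follows.

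| Pickup | Trips |
|---|---|
| $f$ | $(1,z)$ with probability $\alpha$, otherwise $(1,y)$ |
| $b$ | $(\tau,h)$ with probability $\beta/J$ for each $\tau=1,\dots,J$, otherwise $(2,o)$ |
| $v_j$, except for the flag cell | $(k-1,x_i)$ with probability $w_{ijk}$, otherwise $(4,o)$ |
| $v_j$ for the flag cell | $(4,y)$ |
| $g_i^+$ | $(4,x_i)$ or $(4,o)$, equally likely |
| $g_i^-$ | $(4,o)$ |

Each possible trip from each pickup node has its own dropoff node, reached by a private one-way *trip street* of length $\tau$. From each dropoff node of type $x$, a private one-way *approach street* of length $\ell(x,v)$ leads to each pickup node $v$.

| Type $x$ | $\ell(x,b)$ | Shorter approach streets |
|---|---|---|
| $y$ | $R$ | length 1 to $f$ |
| $z$ | $R$ | none |
| $o$ | 3 | length 2 to $f$ |
| $h$ | 2 | length 1 to every auxiliary node |
| $x_i$ | 4 | length 1 to $g_i^-$, length 2 to $v_i$ |

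All other approach streets have length $\ell(x,b)+1$. The map is strongly connected, and $\Delta\le2J+2R+1\le10^4R$.

For every trip $(\tau,x')$ from $v$, every type $x$ and every pickup node $v'$,
$$\ell(x,v')<\ell(x,v)+\tau+\ell(x',v').\tag{5}$$
If $v$ is $b$ or auxiliary, the right side is at least $\ell(x,b)+2$. If $v=f\ne v'$, it is at least $R+2$. The case $v=v'$ is trivial. Hence each approach street is the unique shortest path between its ends.

Below, $\iota$ denotes a nonnegative quantity, possibly different at each use, that for large $n$ is at most $\beta$ times a fixed polynomial in $R$. These polynomials do not depend on $\mathcal M$. We choose $K_0$ so that every $\iota$ is less than $\epsilon/1000$.

Up to total variation $O(\beta)$, the demand consists of the trip $(1,y)$ from $f$ and the trip $(2,o)$ from $b$, with probabilities $12/13$ and $1/13$. For these two trips, optimal transport sends $y$ to $f$ and $o$ to $b$. Therefore
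$$D_{\min}=\frac{29}{13}\pm\iota,\qquad D_{\max}=\frac{12R+353}{169}\pm\iota.\tag{6}$$

## IV. Theoretical Results

In this section, we first bound the fleet constant on every map. We then show that on the constructed map the fleet runs the circuit, and that the flag determines how many taxis are needed. Two standard probabilistic estimates are in the Appendix.

### A. Bounds for every map

The lower bound below is the transport argument of [2]. The upper bound uses the matching cost as a potential.

**Theorem 1.** *For every instance and every $\lambda$, all policies diverge if $m<D_{\min}\lambda$, and IA-RA is stable if $m>2\Delta\lambda$. Hence $1\le D_{\min}\le D_{\rm IA}\le2\Delta$.*

*Proof.* Duality gives functions with $\pi(x)+\pi'(v)\le d(x,v)$ and $\mathbb E\pi(\delta)+\mathbb E\pi'(\rho)=\mathit{WD}(p_\delta,p_\rho)$. Give each request the bounded weight $\pi'(\rho)+d(\rho,\delta)+\pi(\delta)$, whose mean is $D_{\min}$. One taxi picks up weight at most $T+C$ in $T$ steps. The expected outstanding weight is thus at least $(D_{\min}\lambda-m)T-O(1)$.

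For the second claim, suppose that at least $m$ requests are outstanding during $W$ steps, in which $N$ pickups occur. Every taxi then moves at every step. The matching cost lies in $[0,m\Delta]$. Each empty move lowers it by at least one, and each newly freed taxi raises it by at most $\Delta$. So there are at most $\Delta(N+2m)$ empty moves and $\Delta(N+m)$ loaded moves. This gives $mW\le2\Delta N+3m\Delta$, and hence $N\ge\lambda W+1$ for large $W$. Lemma 5 gives stability. ∎

### B. Dynamics under a large backlog

From now on we work with the constructed instance. A free taxi is *bound for $v$* if it is inside an approach street to $v$ or at $v$. It is *fresh* if it has just completed a trip, and its type is that of its dropoff node.

**Lemma 1.** *Suppose at least $m$ requests are outstanding at every step of an interval. After the first $2J$ steps, every free taxi is fresh or bound, and every taxi bound for $v$ is matched to $v$. The fresh taxis are matched at minimum cost to the remaining requests.*

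*Proof.* All free taxis are matched. Suppose a taxi bound for $v$ is matched to $v'\ne v$. No request at $v$ is unmatched, since it would be cheaper. No request at $v$ is matched to a taxi that is not bound for $v$, since exchanging the two requests would be strictly cheaper by (5). So the taxis bound for $v$ outnumber the requests at $v$, and no new taxi enters a street to $v$.

Consequently, the inequality "the taxis bound for $v$ do not outnumber the requests at $v$" holds after any taxi enters such a street. It forces all taxis bound for $v$ to be matched to $v$, so it persists. If no taxi enters, it holds after $R+2$ steps, because no bound taxi remains. From then on no free taxi enters a trip street, and $J$ further steps clear those streets of free taxis. ∎

We say that a fresh taxi *claims* a request. It never claims one while a strictly nearer request stays unclaimed. Let $q_f,q_b,q_{\rm aux}$ count outstanding requests. Let $Q_f,Q_b,Q_{\rm aux}$ count those left unclaimed after the matching. Corresponding counts differ by at most $m$.

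Until Section IV-F, assume $2.4n\le m\le3\Delta n$. Asymptotic notation refers to $n\to\infty$. Constants $c,C>0$ and implicit constants may depend on the instance, but not on $m$, the state or the tie-breaking rule.

Since dropoffs are hidden from the policy, we may draw them at pickup. For each node $v$ and step $t$, draw the number of arrivals $A_v(t)$ and a list of $m$ independent trips, which are handed out in order. For the clock and the two timer cells of the last layer, put
$$\xi_i(t)=\big(nr_{g_i^-}-A_{g_i^-}(t)\big)/\sqrt n.$$
For other cells put $\xi_i=0$. Let $\sqrt n\,Z(t)$ be the largest absolute deviation from the mean among all other arrival counts at step $t$ and all counts of a given trip in a prefix of a list at step $t$.

Let $\kappa=(\log\log n)^{1/5}$. We use the following terms.

- A step is *quiet* if $Z\le\kappa$ and all $|\xi_i|\le\kappa$.
- A step is a *kick* if $Z\le\kappa$ and the three special $\xi_i$ have modulus at least $\kappa^2$ and prescribed signs. The signs are functions of the past, specified in Lemma 3.
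- A *trial* consists of $\lceil(\log\log n)^2\rceil$ quiet steps, then $P$ kicks, then as many quiet steps again.
- A *block* of $H=\lceil\log^2n\rceil$ steps is *good* if $Z,|\xi_i|\le\log n$ throughout and every $\lceil\sqrt{\log n}\rceil$ consecutive steps contain a trial.

By Lemma 4, a block is good with conditional probability $1-o(1)$.

Fix a good block that starts with at least $6mH$ outstanding requests, and number its steps $1,\dots,H$. Call $b$ *backlogged* if initially $q_b\ge2mH$. Let $t_1$ be the first step from $4J$ on with $Q_f=0$. Let $t_2$ be the first step from $t_1+2J$ on with $Q_{\rm aux}=0$. Cap both at $H$. If $t_2<H$, then $q_f$ and $q_{\rm aux}$ both started below $2mH$, so $b$ is backlogged.

**Lemma 2.** *There is a constant $K_1\ge1$ such that $\Psi=q_{\rm aux}+K_1q_f$ changes over the block by at most $-cnt_2+Cn$. If $b$ is backlogged, then at every step after $t_2$ we have $Q_f\le Cn$ and $Q_{\rm aux}=0$, and fresh taxis of type $h$ outnumber new auxiliary requests.*

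*Proof.* After step $J$, at most $\iota n$ taxis at a time are on trips to type $h$ or are fresh of type $z$ or $h$. Define the *duration* of a claim as its approach length plus its trip length, omitting a trip to type $h$. A claim of $f$ by type $y$ has duration 2. Claims by types $o,h,x_i$ have duration at most 10, and all claims have duration at most $R+6$. In any window of $W$ steps after $4J$,
$$(m-\iota n)W\le(R+6)m+\text{total duration of claims in the window}.\tag{7}$$

Let $N_f,N_b,N_{\rm aux}$ count the claims in the window by pickup node. Let $N^o,N^h,N^x$ count them by taxi type, with all $x_i$ together. These types arise only from trips that start at $b$ or at auxiliary nodes. An auxiliary trip ends at some $x_i$ with probability at most $3/4$. So for $W\le2J$,
$$N^o+N^h+N^x\le m+N_b+N_{\rm aux},\qquad N^x\le2m+\tfrac34N_{\rm aux}.\tag{8}$$
If types $y$ and $o$ claim no auxiliary request, then $N_{\rm aux}\le N^x+\iota n$, and therefore
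$$N^x\le8m+\iota n,\qquad N_{\rm aux}\le9m.\tag{9}$$

*The queue at $f$.* Suppose $Q_f>0$ throughout $W=40R$ steps. Then types $y$ and $o$ claim only $f$, so $N_b+N_{\rm aux}\le N^x+\iota n\le9m$. By (7) and (8),
$$2N_f\ge mW-(R+106)m-\iota n\ge0.97mW.$$
Thus $N_f\ge1.1nW$, while only $(1+o(1))nW$ requests arrive at $f$. It follows that $Q_f$ falls at rate $cn$ until $t_1$. Afterward it vanishes at least once every $40R$ steps. The change in $q_f$ is at most $-cnt_1+Cn$.

*The auxiliary queues.* In a window of $J$ steps after $t_1$, we have $2N_f\le2.04nJ\le0.85mJ$. By (8), at most $2(N_b+N_{\rm aux})+m+\iota n$ claims are not claims of $f$ by type $y$. Hence (7) gives
$$N_b+N_{\rm aux}\ge100m.\tag{10}$$
Suppose $Q_{\rm aux}>0$ throughout $2J$ steps after $t_1$. In the first $J$ of them, either $N_{\rm aux}\ge50m$ or $N_b\ge50m$. In the second case, at least $48\beta m$ taxis become fresh of type $h$ within the $2J$ steps, and all of them claim auxiliary requests. At most $3\beta n$ auxiliary requests arrive, so in both cases $Q_{\rm aux}$ falls by at least $\beta n$.

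The change in $q_{\rm aux}$ over the block is therefore at most $nt_1-cn(t_2-t_1)+Cn$. A large $K_1$ gives the first claim.

If $b$ is backlogged, types $y$ and $o$ claim no auxiliary request. By (9) and (10), every window of $J$ steps after $t_1$ then contains at least $90m$ pickups at $b$. The step following such a window has at least $90\beta m/J-o(n)>2\mu n$ fresh taxis of type $h$. They outnumber the auxiliary arrivals, so $Q_{\rm aux}$ stays at zero after $t_2$. ∎

### C. The fleet runs the machine

We now show that the cells obey (2) up to small errors. The arrival noise then starts the clock and drives the timer, whatever the initial state.

**Lemma 3.** *Suppose $b$ is backlogged. There is a parity such that, at all but $O(\log n)$ steps of $(t_2,H]$, the flag cell has value $\varphi^*+o(1)$ at steps of that parity and value $o(1)$ at the other steps. Here the value of cell $i$ is $u_i(t)=\min\{U_i(t)/(\nu n),c_i\}$, where $U_i(t)$ counts the taxis leaving nodes of type $x_i$ toward $v_i$.*

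*Proof.* **Cell equations.** Measure the saving of each claim relative to claiming $b$, which is always available. Type $h$ saves 1 on any auxiliary request and can cover all of them. Type $x_i$ saves 3 at $g_i^-$ and 2 at $v_i$. All other auxiliary claims lose 1. If $X_i(t)$ taxis are fresh of type $x_i$, every optimal matching therefore has
$$U_i(t)=\min\big\{(X_i(t)-A_{g_i^-}(t))^+,\ A_{v_i}(t)\big\}.$$
Type $h$ reaches $v_j$ in one step and type $x_j$ in two. So the number of pickups at $v_j$ at step $t$ is
$$A_{v_j}(t-1)-U_j(t-1)+U_j(t-2).\tag{11}$$
By the trip table and (4), the $u_i$ satisfy (2) with two changes. The term $\xi_i(t)/(\nu\sqrt n)$ is added inside the brackets, and there is an error $O(n^{-1/2}\max_{t-7\le s\le t}Z(s))$.

Put $e_1=n^{-1/2}\log n$ and $e_2=n^{-1/2}\kappa$. Both changes are always $O(e_1)$. During a trial, after its first few steps, they are $O(e_2)$, except that kicks add a signed term of size at least $\kappa e_2/\nu$. Each quiet part is much longer than $\log(e_1/e_2)$. Below, $e$ is either $e_1$ or $e_2$.

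**The clock locks.** Let $\chi(t)=(-1)^t(u_0(t)-1)$. While the perturbations are $O(e)$,
$$\chi(t)=\operatorname{sat}\Big(1.001\,\frac{\chi(t-5)+\chi(t-6)}2\Big)+O(e).$$
Call the clock *$e$-aligned* if its last six values of $\chi$ have a common sign and modulus at least $C_1e$, for a large constant $C_1$. The smallest of these moduli then grows by a factor $1.0005$ every six steps until saturation. From then on the argument of $\operatorname{sat}$ exceeds 1 in modulus by a fixed margin. The clock stays locked, and kicks do not affect it.

Suppose the clock is not aligned at $t$. Then one of its last six values is at most $C_1e$. Unroll the inequality
$$\chi(s)^+\le1.001\,\frac{\chi(s-5)^++\chi(s-6)^+}2+O(e)$$
from any $s\in[t+26,t+31]$ back to $[t-5,t]$. Each path has at most seven jumps. Every endpoint is reachable with a last jump of 6, because every integer from 20 on is a sum of fives and sixes. The same argument applies to $-\chi$. So in 31 steps the largest of the six moduli is multiplied by at most $1.001^7(1-2^{-7})<0.9992$, up to $O(e)$.

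After $O(\log n)$ steps, the clock is thus $e_1$-aligned or stays of size $O(e_1)$ until it is. In the latter case, the first quiet part of the next trial leaves it $e_2$-aligned or of size $O(e_2)$. Prescribe that kicks push $\chi(t)$ toward the sign of $\chi(t-1)$, counting zero as positive. The kicks make the clock $e_2$-aligned, and the second quiet part makes it $e_1$-aligned. Hence it locks within $O(\log n)$ steps of $t_2$.

From then on (3) holds up to $O(e)$, apart from the timer kicks. In each thread,
$$\omega\leftarrow\operatorname{sat}\big(\operatorname{sat}(\Omega\omega)+2\xi/(\nu\sqrt n)\big)+O(e),$$
where $\xi$ collects the two timer variables. Each trial kicks each thread exactly once.

**The timer rotates.** Define the *top side* by $\omega_2\ge1-1/(4\gamma)$ and $\omega_1\ge-1/2$. Quarter-turns define three other sides. The four sides are disjoint, and the timer map commutes with quarter-turns. On the top side, prescribe kicks that raise $\omega_2$ and lower $\omega_1$, and rotate this rule for the other sides. Elsewhere, prescribe the signs of $\Omega\omega$.

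We have $\|\Omega\omega\|_\infty\ge\gamma\|\omega\|_\infty/\sqrt2$. If $\omega$ is on no side, a kick makes its norm much larger than $e_2$. The quiet part makes the norm much larger than $e_1$, and it then grows to $1-O(e_1)$. So the timer comes within $O(e_1)$ of the boundary in $O(\log n)$ iterations.

On the top side $(\Omega\omega)_2>1$, so after one iteration $\omega_2=1-O(e)$. Then $\zeta=1-\omega_1$ obeys
$$\zeta\leftarrow\min\{\gamma\zeta,2\}+O(e).$$
Unless the timer leaves this side earlier, the next trial lifts $\zeta$ above a large multiple of $e_1$. After that, $\zeta$ grows by a factor at least $\gamma/2$ per iteration until it exceeds $3/2$. Any point with $\omega_2=1-O(e_1)$ and $\zeta>3/2$ is mapped within $O(e_1)$ of the corner $(-1,1)$, where the next side begins.

The timer therefore visits the four sides cyclically. After the first corner, each side takes between $c\log n$ and $\log n/\log(\gamma/2)$ iterations. The conditions $\omega_2\ge1/2$ and $\omega_2\le-1/2$ hold in alternating *runs*, separated by at most one iteration because $\gamma/2>3$. Each run has length between $c\log n$ and
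$$3\log n/\log(\gamma/2)=\log n/(4\log L).$$

**The flag is correct.** Consider a run with $\omega_2\ge1/2$ that follows a run of the other kind. The opposite case is symmetric. By (1), the copy $\mathbf s^-$ is reset to $O(e_1)$. The copy $\mathbf s^+$ starts within $O(e_1)$ of $\sigma(\Phi(0)-\vartheta\mathbf 1)$ for some $\vartheta\in[0,1]$. It then follows $\Phi$, with accumulated error $O(n^{1/4}e_1)=o(1)$.

By (P), the flag equals $\varphi^*+o(1)$ at all but a bounded number of iterations per run. The block contains $O(\log n)$ runs in each of boundedly many threads. At inactive times the flag gate is closed. ∎

### D. Sufficient condition for stability when the flag is zero

The flag controls the timing of a small flow of taxis to type $y$. We first show that a steady flow lets node $f$ keep its taxis.

Consider steps after $t_2$, and divide all counts in the next equations by $n$. Let $Y(t)$ count fresh taxis of type $y$. Let $f_y,f_o,b_y,b_o$ count claims of $f$ and $b$ by types $y$ and $o$. Only these two types claim $f$, and type $y$ has priority because it saves $R-1$ rather than 1. Write $Q=Q_f/n$, and let $\tilde Q$ count the requests at $f$ that type $y$ leaves unclaimed. Up to $o(1)$,
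$$\begin{aligned}
f_y(t)&=\min\{Y(t),\,Q(t-1)+1\},\\
\tilde Q(t)&=Q(t-1)+1-f_y(t),\qquad Q(t)=\tilde Q(t)-f_o(t),\\
Y(t)&=(1-\alpha)\big(f_y(t-2)+f_o(t-3)\big)+I(t).
\end{aligned}\tag{12}$$
By (11), $I(t)=2\alpha(1+\nabla u_{\rm flag}(t-5))$.

For any constant $T_0$, Lemma 3 shows that all but $o(H)$ steps after $t_2$ are preceded by $T_0$ steps with a correct flag. So any conclusion that follows from a correct flag in bounded time holds at all but $o(H)$ steps. We omit the $o(1)$ errors in such arguments, since their margins are fixed and positive.

**Theorem 2.** *If $\varphi^*=0$, then for all sufficiently large $n$, IA-RA is stable whenever $(29/12+\epsilon)n\le m\le3\Delta n$.*

*Proof.* A correct flag gives $I=2\alpha$, so
$$Y(t)\ge(1-\alpha)\min\{Y(t-2),1\}+2\alpha.$$
In bounded time $Y\ge1+\alpha$. Whenever $\tilde Q(t)>0$, we then have $\tilde Q(t)\le\tilde Q(t-1)-\alpha$. Since $\tilde Q\le C$ by Lemma 2, it reaches zero in bounded time and stays there. Hence type $o$ makes only $o(nH)$ claims of $f$ after $t_2$.

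Let $W=H-t_2$. Over these steps, auxiliary claims and claims by types $z,h,x_i$ number at most $\iota nW+O(n)$. At most $m+N_f+N_{\rm aux}$ taxis become fresh of type $y$, and all but $o(nH)$ of the $N_f$ claims are made by that type. So type $y$ makes at most $\iota nW+o(nH)$ claims of $b$.

The remaining claims are those of $f$ by type $y$, of duration 2, and those of $b$ by type $o$, of duration at most 5. Since $N_f\le nW+o(nH)$, inequality (7) gives
$$mW\le2nW+5N_b+\iota nW+o(nH).$$
Thus $N_b\ge(1/12+\epsilon/6)nW-o(nH)$. The change in $q_b$ over the block is at most
$$nt_2-\tfrac\epsilon6n(H-t_2)+o(nH).$$
This bound also holds if $t_2=H$.

By Lemma 2, for a large constant $K_2$, the function $q_b+K_2\Psi$ falls by at least $cnH$ over every good block that starts with $6mH$ or more requests. Other blocks contribute $o(nH)$ to the expected change, by Lemma 4 and the Cauchy–Schwarz inequality. Lemma 5 gives stability. ∎

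### E. Necessary condition for stability when the flag is one

When the same small flow alternates, the taxis at $f$ gather on one parity. Requests of the other parity call in taxis of type $o$. These become fresh at the crowded parity, and the surplus leaves along the street of length $R$.

**Theorem 3.** *If $\varphi^*=1$, then for all sufficiently large $n$, IA-RA diverges whenever $2.4n\le m\le0.082Rn$.*

*Proof.* Label the parities so that a correct flag gives $I=4\alpha$ at odd steps and $I=0$ at even steps. For odd $t$, put $S(t)=Y(t)+\min\{Y(t-1),1\}$. By (12),
$$S(t+2)\ge(1-\alpha)\big[f_y(t)+f_o(t-1)+\min\{f_y(t-1),1\}\big]+4\alpha.$$
If $\tilde Q(t)>0$, then $f_y(t)=Y(t)$ and the bracket is at least $S(t)$. If $\tilde Q(t)=0$, then $f_y(t)\ge1$ and $f_y(t)+f_o(t-1)+f_y(t-1)\ge2$, so the bracket is at least 2. Hence $S\ge2+2\alpha$ in bounded time.

At odd steps with $\tilde Q(t)>0$, we then have
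$$\tilde Q(t)\le\tilde Q(t-2)+2-S(t)\le\tilde Q(t-2)-2\alpha.$$
So in bounded time $\tilde Q=f_o=0$ at all odd steps. At even steps this gives $Y(t)\le(1-\alpha)Y(t-2)$, and soon $Y(t)\le\alpha$. At odd steps it gives $f_y(t-2)+f_o(t-3)\le2$, so $Y(t)\le2+2\alpha$, while $f_y(t)\ge1$. In summary,
$$\begin{aligned}
t\text{ odd}:&\quad b_y(t)\le1+2\alpha,\\
t\text{ even}:&\quad b_y(t)\le\alpha,\quad\tilde Q(t)\ge1-\alpha.
\end{aligned}\tag{13}$$

Type $o$ claims $b$ only after exhausting $\tilde Q$. Tracing the origins of fresh taxis of type $o$ gives
$$b_o(t)\le\big(b_o(t-5)+b_y(t-R-2)-\tilde Q(t)+\iota\big)^+.\tag{14}$$
Since $R$ is odd, (13) implies $b_o(t)\le b_o(t-5)+\iota$.

Let $j=\lfloor R/5\rfloor$, and suppose $b_o(t+5i)>0$ for all $i=1,\dots,j$. Summing (14) yields
$$0<b_o(t)+\sum_{i=1}^jb_y(t+5i-R-2)-\lfloor j/2\rfloor+\iota.$$
The taxis counted by the first two terms are all driving toward $b$ during step $t$, so they are distinct. These terms total at most $m/n\le0.082R$, whereas $\lfloor j/2\rfloor\ge0.09R$. This is a contradiction. So $b_o$ vanishes somewhere in each such progression, and it rises by at most $\iota$ per term. It follows that $b_o\le\iota$ at all but $o(H)$ steps after $t_2$.

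Let $W=H-t_2$. Each claim by type $y$ or $z$ of a request at $b$ occupies a taxi for at least $R$ steps. Types $h$ and $x_i$ make at most $\iota nW+O(n)$ claims. Therefore
$$N_b\le mW/R+\iota nW+o(nH)\le0.083nW+o(nH).$$
Since $0.083<1/12$, the change in $q_b$ over the block is at least $-mt_2+cn(H-t_2)-o(nH)$.

By Lemma 2, for a large constant $K_2$, the function $q_b-K_2\Psi$ rises by at least $cnH$ over every good block that it starts above $6mH$. As before, its expected change is then at least 1. It can reach any level in the first block, because with positive probability arbitrarily many requests arrive at $b$ and none elsewhere. Lemma 5 gives divergence. ∎

### F. Uncomputability of the fleet constant

We now combine the two conditions.

**Theorem 4.** *There is an algorithm that, given a two-counter machine $\mathcal M$, an odd $R\ge10^4$ and a rational $\epsilon\in(0,1/4)$, outputs an instance on a directed map with*
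$$\Delta\le10^4R,\qquad2.2\le D_{\min}\le2.3,\qquad0.07R\le D_{\max}\le0.072R,$$
*such that for all sufficiently large $\lambda$:*

1. *If $\mathcal M$ does not halt, IA-RA is stable for every $m\ge(1+\epsilon)D_{\min}\lambda$.*
2. *If $\mathcal M$ halts, IA-RA diverges for every $m\le0.075R\lambda$, and hence for every $m\le1.04D_{\max}\lambda$.*

*Moreover, for every sufficiently large $\Delta_0$, no algorithm outputs, for every instance of diameter at most $\Delta_0$, a rational $D$ with*
$$D_{\rm IA}\le D\le10^{-6}\Delta_0\,D_{\rm IA}.$$
*The factor $2\Delta_0$ is attained by $D=2\Delta_0$.*

*Proof.* The bounds on $\Delta$, $D_{\min}$ and $D_{\max}$ follow from Section III-C. By (6), $D_{\min}\lambda=(29/12\pm\iota)n>2.4n$. Part 1 follows from Theorem 2, with Theorem 1 covering $m>3\Delta n$. Part 2 follows from Theorem 3, because $0.075\lambda\le0.082n$, with Theorem 1 covering $m<2.4n$.

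For the approximation claim, let $R$ be the largest odd integer at most $10^{-4}\Delta_0$. If $\mathcal M$ does not halt, then $D_{\rm IA}<3$, so $D\le0.03(R+2)<0.075R$. If $\mathcal M$ halts, then $D\ge0.075R$. Such an algorithm would decide halting. The last claim follows from Theorem 1. ∎

Replacing the flag by its complement exchanges the roles of halting and non-halting. So no procedure can certify all instances of either kind without also accepting some of the other kind, even if it may run forever on those it does not certify.

## V. Conclusion

We have shown that the number of taxis IA-RA needs per unit of demand, as Poisson demand grows, is uncomputable on directed maps. Its best computable approximation factor is of the order of the diameter. A useful general stability guarantee for this base policy must therefore restrict the map or the demand, or modify the policy.

The result is a worst-case statement, and the demand levels in the proof are very large. We do not settle planar or two-way maps, decidability at one fixed pair $(\lambda,m)$, or the stability of rollout built on IA-RA.

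## VI. Appendix

This appendix proves the two probabilistic facts used above.

**Lemma 4.** *Conditionally on the past, a block is good with probability $1-o(1)$.*

*Proof.* The variables $Z(t)$ and $\xi_i(t)$ are independent of each other and of the past. Their twentieth moments are bounded uniformly in $n$, by Poisson and binomial moment bounds and Doob's maximal inequality. So the bound $\log n$ fails somewhere in the block with probability $O(H\log^{-20}n)$.

A step fails to be quiet with probability $O((\log\log n)^{-4})$. By the Berry–Esseen theorem, a kick has conditional probability at least $e^{-C\kappa^4}$, whatever signs are prescribed. A trial therefore occupies a given slot with conditional probability $(\log n)^{-o(1)}$. A stretch of $\lceil\sqrt{\log n}\rceil$ steps has $(\log n)^{1/2-o(1)}$ disjoint slots, so it contains no trial with probability at most $\exp(-(\log n)^{1/2-o(1)})$. A union bound over at most $H$ stretches finishes the proof. ∎

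The next lemma is a standard exponential drift argument [16].

**Lemma 5.** *Let $V_k$ be adapted, with $V_0$ fixed and $|V_{k+1}-V_k|\le C(1+N_k)$, where $N_k$ is Poisson with a fixed mean and independent of the past. Fix a level $B$.*

1. *If the conditional drift is at most $-1$ whenever $V_k\ge B$, then $\sup_k\mathbb EV_k<\infty$.*
2. *If it is at least $1$ whenever $V_k\ge B$, and $V_1$ exceeds every level with positive probability, then for some $c>0$, with positive probability $V_k\ge ck$ for all $k\ge1$.*

*Proof.* By Taylor expansion, for small $s>0$ and $V_k\ge B$, the conditional mean of $e^{\pm s(V_{k+1}-V_k)}$ is at most $1-s/2$. The upper sign applies in part 1 and the lower sign in part 2.

In part 1, this gives $\mathbb Ee^{sV_{k+1}}\le(1-s/2)\mathbb Ee^{sV_k}+C'$, so these expectations are bounded.

In part 2, $e^{-sV_k}(1-s/2)^{-k}$ is a supermartingale when stopped on falling below $B$. With conditional probability at least $1/2$, it never exceeds twice its value at $k=1$. If $V_1$ is large enough, then on this event the process is never stopped and $V_k\ge ck$. ∎

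In our applications the index $k$ counts windows of fixed length, so both conclusions extend to all time steps.
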